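\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\bth}{\boldsymbol\theta}
\newcommand{\bpsi}{\boldsymbol\psi}
\newcommand{\hpsi}{\widehat{\boldsymbol\psi}}
\newcommand{\bF}{\bar F}
\newcommand{\bG}{\bar G}
\newcommand{\bH}{\bar H}
\newcommand{\bP}{\bar P}

\title{Sharp Asymptotic Minimaxity of One-Group Shrinkage Priors\\ for Multiple Testing When the Noise Distribution Is Unknown}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study multiple testing in the sparse sequence model when neither the number of signals nor the noise distribution is known. The means receive a horseshoe-type prior, and the marginal likelihood is maximized jointly over the global shrinkage parameter and over all symmetric log-concave noise densities. A hypothesis is rejected when the posterior mean retains more than half of the observation. Under a mild growth condition on the true noise density $f_0$, we prove that this rule attains the sharp minimax risk of the problem with known noise and known sparsity if and only if $-\log f_0(x)/(x\log x)\to\infty$, that is, if and only if the noise has tails lighter than Poisson. This holds under the misclassification loss and under the sum of the false discovery and false non-discovery proportions. The positive result covers every sparsity sequence with $q_n\to\infty$ and $q_n/n\to0$, and includes Gaussian noise of unknown variance and Subbotin noise of unknown scale and shape. The proof rests on a local analysis of the likelihood maximizer, at tail probabilities far below its global rate of convergence.
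\end{abstract}

\section{Introduction}

In a large-scale study, a few real effects must be picked out from thousands of noisy measurements. Whether a measurement is large enough to report depends on how rare the effects are and on how far the noise reaches. The optimality theory of multiple testing has largely dealt with ignorance of the first quantity, but it usually takes the second as given. \citet{efron} showed that this is unsafe: in many applications the theoretical null distribution does not fit even the bulk of the data.

When the noise law is known, the limits of sparse multiple testing are well understood. \citet{ac} located the testing boundary to first order. \citet{acr} found the exact asymptotic minimax risk at this boundary, and showed that the procedure of \citet{bh} and empirical Bayes spike-and-slab rules attain it.

One-group priors such as the horseshoe \citep{cps} replace the spike and the slab by a single continuous density, with a sharp peak at zero and heavy tails. They produce no exact zeros, and the customary testing rule rejects a hypothesis when the posterior mean exceeds half of the observation. The Bayes risk of this half-threshold rule was studied by \citet{dg} and \citet{gtgc}. \citet{pgc} proved that it is sharply minimax for standard Gaussian noise when the sparsity is known, and also when it is unknown but of polylogarithmic order. More recently, \citet{bcv} proved adaptive sharp minimaxity for a different horseshoe rule, again for standard Gaussian noise.

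\citet{pgc} ask whether sharp minimaxity survives when the global parameter is chosen by marginal maximum likelihood, when the signals are heterogeneous, when the variance is unknown, and when the model is not Gaussian. We treat these questions together, and we make no parametric assumption on the noise. We observe
\begin{equation}\label{model}
X_i=\theta_i+\epsilon_i,\qquad i=1,\dots,n,
\end{equation}
where the $\epsilon_i$ are independent with an \emph{unknown} symmetric log-concave density $f_0$. We test $\mathrm H_{0i}:\theta_i=0$ against $\mathrm H_{1i}:\theta_i\ne0$ for all $i$. The vector $\bth$ belongs to the set $\ell_0[q_n]$ of vectors with at most $q_n$ nonzero entries. Here $q_n$ is unknown, and throughout
\[
q_n\to\infty,\qquad q_n/n\to0 .
\]
The means are given independent priors $\pi_\tau(\theta)=\tau^{-1}\pi(\theta/\tau)$, where $\pi$ is of horseshoe type. The pair $(f,\tau)$ is estimated by marginal maximum likelihood, with $f$ ranging over all symmetric log-concave densities, and the half-threshold rule is applied to the fitted posterior. The procedure has no bandwidth, penalty or nominal level.

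Our main result is that this rule is sharply minimax exactly when
\begin{equation}\tag{P}\label{P}
\lim_{x\to\infty}\frac{-\log f_0(x)}{x\log x}=\infty .
\end{equation}
Poisson tails decay like $e^{-(1+o(1))x\log x}$, so \eqref{P} says that the noise is lighter than Poisson. Under \eqref{P}, ignorance of the sparsity and of the whole noise density has no asymptotic cost (Theorems~\ref{t1} and~\ref{t2}). When \eqref{P} fails, the rule misses too many signals, even if $f_0$ is supplied to it (Theorem~\ref{t3} and Remark~\ref{known}).

The main difficulty is one of scale. The risk is decided by the fitted density at tail probabilities of order $q_n/n$, which may be barely larger than $1/n$. The global rate for estimating a log-concave density is only $n^{-4/5}$ in squared Hellinger distance \citep{ks}. Moreover, signals and noise overlap in the region that matters. The fitted noise could absorb the signals, or the tail of the prior could absorb the largest null observations. We exclude both possibilities by local modifications of the maximizer.

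Section~\ref{s2} reviews the relevant minimax theory. Section~\ref{s3} states the results, Section~\ref{s4} discusses their scope, and Section~\ref{s5} contains the proofs.

\subsection{Notations}
We write $a_n\asymp b_n$ if $a_n/b_n$ is bounded away from zero and infinity. We put $x_+=\max(x,0)$, $x\wedge y=\min(x,y)$ and $\log_+x=(\log x)_+$. Convolution is denoted by $*$, and $\phi,\Phi$ are the standard normal density and distribution function. For a law $\nu$ on $[0,\infty)$ we put
\[
\bar\nu(x)=\nu((x,\infty)),\qquad A_\nu(x)=\int_x^\infty\bar\nu(u)\,du .
\]
Finally, $F$ is the law of $|\epsilon_1|$, $Q=\bF^{-1}$, and $t_n=Q(q_n/n)$.

\section{Existing Results on Minimax Risk and Unknown Null Distributions}\label{s2}

For a testing rule $\bpsi\in\{0,1\}^n$, let $V$ be the number of false discoveries, $T$ the number of missed signals, and $N$ the number of rejections. The misclassification loss is $L(\bth,\bpsi)=V+T$. The false discovery and false non-discovery proportions are
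\[
\mathrm{FDP}=\frac{V}{\max(N,1)},\qquad \mathrm{FNP}=\frac{T}{\max(\|\bth\|_0,1)} .
\]
Their expectations are FDR and FNR, and the composite risk is $R(\bth,\bpsi)=\mathrm{FDR}+\mathrm{FNR}$. For $b\in\mathbb R$, the beta-min class is
\[
\Theta_b=\{\bth:\ \|\bth\|_0=q_n,\ |\theta_i|\ge t_n+b\text{ whenever }\theta_i\neq0\}.
\]
For standard Gaussian noise, $t_n=\sqrt{2\log(n/q_n)}+o(1)$. The following benchmark is due in substance to \citet{acr}. We include a short proof of the form that we need.

\begin{proposition}\label{bench}
Let $f_0$ be positive, even and log-concave, with $-\log f_0(x)/x\to\infty$ as $x\to\infty$. Then, for every $b\in\mathbb R$, both
\[
\inf_{\bpsi}\sup_{\bth\in\Theta_b}q_n^{-1}\EE L(\bth,\bpsi)
\qquad\text{and}\qquad
\inf_{\bpsi}\sup_{\bth\in\Theta_b}R(\bth,\bpsi)
\]
equal $\PP(\epsilon_1>b)+o(1)$. The infima are over all rules, including those that use $f_0$, $q_n$ and $b$.
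\end{proposition}

We call a rule \emph{sharply minimax} under one of these losses if, for every $b$, its maximum risk over $\Theta_b$, normalized as above, exceeds the minimax risk by $o(1)$. For heterogeneous signals with $\|\bth\|_0=q_n$, \citet{acr} showed that the relevant quantity is
\[
\Lambda_n(\bth)=\frac1{q_n}\sum_{i:\theta_i\ne0}\PP(|\theta_i+\epsilon_i|\le t_n).
\]
They allow non-Gaussian noise, but their adaptive procedures use the null distribution.

The results for one-group priors assume $N(0,1)$ noise. \citet{pgc} treat the half-threshold rule with $\tau\asymp q_n/n$, and two data-driven versions of it when $q_n$ is a power of $\log n$. The marginal maximum likelihood estimator of $\tau$ was analyzed for estimation by \citet{vsv}. \citet{bcv} combine it with posterior sign probabilities to obtain the sharp composite risk and asymptotic FDR control.

Less is known when the null distribution has to be learned. For a Gaussian null with unknown mean and variance, \citet{rv} determine the sparsity range in which the oracle Benjamini--Hochberg procedure can be mimicked. They also treat a known shape with unknown location. \citet{ac} obtain first-order optimality for an unknown symmetric null, provided that all signals are positive, so that the left tail reveals the noise. \citet{aj} consistently estimate the largest log-concave component of a fixed mixture, without results on testing risk. We know of no published result that attains the constant of Proposition~\ref{bench} when the shape of the noise is unknown.

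\section{Theoretical Results}\label{s3}

\paragraph{Assumption 1 (prior).} The density $\pi$ is even, and is nonincreasing and continuously differentiable on $(0,\infty)$. There are $c,C>0$ such that
\[
\pi(\theta)+|\theta\pi'(\theta)|\le C\theta^{-2}\quad(\theta\ne0),\qquad \pi(\theta)\ge c\,\theta^{-2}\quad(|\theta|\ge1).
\]

This covers the horseshoe-type class of \citet{pgc}, which contains the horseshoe, Strawderman--Berger and standard double Pareto priors. In that class, $\pi$ is a mixture of $N(0,v)$ densities with mixing density proportional to $v^{-3/2}\ell(v)$, where $\ell$ is bounded, and is bounded away from zero for large $v$. Substituting $v=\theta^2u$ gives
\[
\pi(\theta)\propto\theta^{-2}\int_0^\infty\phi(u^{-1/2})\,u^{-2}\ell(\theta^2u)\,du .
\]
The formula for $-\theta\pi'(\theta)$ has an extra factor $1/u$ in the integrand. Assumption~1 follows.

\paragraph{Assumption 2 (noise).} The density $f_0$ is even and log-concave, and $-\log f_0(x)=O(x^K)$ as $x\to\infty$ for some $K\geq1$.

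\medskip
The density $f_0$ is fixed as $n$ grows, and $K$ need not be known. Assumptions 1 and 2 are in force from now on.

Let $\mathcal F$ consist of all even log-concave densities together with the point mass at zero, and put $m_{f,\tau}=f*\pi_\tau$. Let
\begin{equation}\label{mle}
(\widehat f,\widehat\tau)\in\mathop{\rm arg\,max}_{f\in\mathcal F,\ 1/n\le\tau\le1}\ \sum_{i=1}^n\log m_{f,\tau}(X_i).
\end{equation}
A maximizer exists almost surely (Lemma~\ref{cons}), and any measurable choice may be used. Our testing rule $\hpsi$ is
\begin{equation}\label{rule}
\widehat\psi_i=\mathbf 1\Big\{\frac{\EE(\theta_i\mid X_i,\widehat f,\widehat\tau)}{X_i}>\frac12\Big\},\qquad i=1,\dots,n.
\end{equation}
For Gaussian noise and a normal scale mixture prior, the ratio in \eqref{rule} is the usual posterior shrinkage coefficient $\EE(1-\kappa_i\mid X_i,\tau)$.

We begin with the type~I errors. These are negligible whether or not \eqref{P} holds, and whatever the sizes of the signals.

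\begin{proposition}\label{fd}
The number $V$ of false discoveries of the rule \eqref{rule} satisfies
\[
\sup_{\bth\in\ell_0[q_n]}\EE_{\bth}V=o(q_n).
\]
\end{proposition}

\subsection{Results for the Classification Loss}

\begin{theorem}\label{t1}
Suppose that \eqref{P} holds. Then
\[
\sup_{\|\bth\|_0=q_n}\big|q_n^{-1}\EE L(\bth,\hpsi)-\Lambda_n(\bth)\big|\to0 .
\]
In particular, for every $b\in\mathbb R$, and also for $b=b_n\to\infty$,
\[
\sup_{\bth\in\Theta_b}q_n^{-1}\EE L(\bth,\hpsi)=\PP(\epsilon_1>b)+o(1).
\]
\end{theorem}

\begin{remark}
For $N(0,\sigma^2)$ noise with unknown $\sigma$, the limit is $1-\Phi(b/\sigma)$. The same rule is sharply minimax for every density proportional to $\exp(-|x/\sigma|^\alpha)$ with $\alpha>1$. Even for $N(0,1)$ noise, the theorem takes the adaptive optimality of the half-threshold rule from polylogarithmic sparsity to the whole sparse range.
\end{remark}

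\subsection{Results for the Composite Loss $\mathrm{FDP}+\mathrm{FNP}$}

\begin{theorem}\label{t2}
Suppose that \eqref{P} holds, and fix $c_0\in(0,1)$. Uniformly over all $\bth$ with $\|\bth\|_0=q_n$ and $\Lambda_n(\bth)\le1-c_0$,
\[
\mathrm{FDR}(\bth,\hpsi)=o(1),\qquad \mathrm{FNR}(\bth,\hpsi)=\Lambda_n(\bth)+o(1).
\]
In particular, for every $b\in\mathbb R$, and also for $b=b_n\to\infty$,
\[
\sup_{\bth\in\Theta_b}R(\bth,\hpsi)=\PP(\epsilon_1>b)+o(1).
\]
\end{theorem}

\begin{remark}
One-group priors are often recommended for problems in which the uninteresting effects are small but not zero. Suppose that the measurement error is Gaussian, and that every coordinate also carries an independent background effect, drawn from an unknown law that is centred Gaussian, or symmetric, log-concave and bounded. The sum of the error and the background satisfies Assumption~2 and \eqref{P}. Theorems~\ref{t1} and~\ref{t2} therefore apply to the detection of sparse effects on top of this background.
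\end{remark}

\subsection{Necessity of the Tail Condition}

\begin{theorem}\label{t3}
\begin{itemize}
\item[(i)] Suppose that \eqref{P} fails and $q_{n+1}\asymp q_n$. There is $\delta>0$ such that, for every $b\in\mathbb R$,
\[
\limsup_{n\to\infty}\sup_{\bth\in\Theta_b}\mathrm{FNR}(\bth,\hpsi)\ge\PP(\epsilon_1>b-\delta).
\]
\item[(ii)] If $-\log f_0(x)=o(x\log x)$, then $\sup_{\bth\in\Theta_b}\mathrm{FNR}(\bth,\hpsi)\to1$ for every $b\in\mathbb R$.
\end{itemize}
Consequently, for any sparsity sequence with $q_{n+1}\asymp q_n$ and for either loss, the rule \eqref{rule} is sharply minimax if and only if \eqref{P} holds.
\end{theorem}

\begin{remark}\label{known}
Proposition~\ref{fd} and Theorems~\ref{t1}--\ref{t3} remain true if $f_0$ is known and only $\tau$ is estimated in \eqref{mle}. This is verified at the end of Section~\ref{s5}. Thus the boundary \eqref{P} is not caused by estimating the noise.
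\end{remark}

\begin{remark}
The following heuristic explains the boundary. To account for $q_n$ signals, the prior must put mass of order $q_n/n$ beyond $t_n$. A polynomial tail spreads this mass over a length of order $t_n$, so its density near $t_n$ is only about $q_n/(nt_n)$. The posterior favours a signal only after the noise density has dropped by this extra factor $t_n$. That takes a distance of about $\log t_n$ divided by the slope of $-\log f_0$. Condition \eqref{P} says that this distance tends to zero.
\end{remark}

\section{Concluding Remarks}\label{s4}

The sharp optimality of horseshoe-type priors does not depend on a correctly specified Gaussian likelihood. The marginal likelihood separates a log-concave noise from a polynomial-tailed prior accurately enough to recover the minimax constant, however slowly the number of signals grows. For the half-threshold rule, this works precisely for noise lighter than Poisson. For Laplace or logistic noise the rule still makes few false discoveries, but it loses all power at the boundary.

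The theorems concern a global maximizer of a nonconcave criterion, and we give no algorithmic guarantee for finding one. They are stated for a fixed symmetric $f_0$ and give no rate of convergence. We do not treat a fully Bayesian version with a prior on $f$. Finally, Theorem~\ref{t3} concerns the half-threshold rule, and leaves open whether another summary of the same posterior is sharply minimax when \eqref{P} fails.

\section{Proofs}\label{s5}

The letters $c,C$ denote positive constants that may change from line to line. They may depend on $f_0$, on $\pi$, and on constants fixed in the hypotheses.

Let $h=2f_0/\bF$ be the hazard rate of $F$, and $r=A_F/\bF$ its mean excess function. The functions $\bF$ and $A_F$ are log-concave on $[0,\infty)$, being tail integrals of log-concave functions \citep{prekopa}. Hence $h$ is nondecreasing, $r$ is nonincreasing, $r\le1/h$, and
\begin{equation}\label{F1}
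\begin{gathered}
f_0\ge f_0(0)\bF,\qquad \bF(x/2)\ge\bF(x)^{1/2},\\
cx\le-\log\bF(x)\le C(1+x)^K,\qquad h(x)\le C(1+x)^K .
\end{gathered}
\end{equation}
The upper bounds use $\bF(x)\ge2f_0(x+1)$ and $h(x)\le-\log\bF(x+1)$. We also have, for $v\ge0$,
\begin{equation}\label{F2}
\bF(x+v)\le\bF(x)e^{1-v/r(x)},\qquad \int_x^\infty\bF^{3/4}\le\tfrac43\bF(x)^{-1/4}A_F(x).
\end{equation}
The first inequality is trivial for $v\le r(x)$. For larger $v$, combine $r(x)\bF(x+v)\le A_F(x+v-r(x))$ with $A_F(x+w)\le A_F(x)e^{-w/r(x)}$. The second follows from $\{\bF(x+v)/\bF(x)\}^{3/4}\le\bF(x+3v/4)/\bF(x)$. For small $u$, \eqref{F1} gives
\begin{equation}\label{F3}
Q(u)-Q(2u)\ge Q(u)^{-C},\qquad x^2\bF(x)\ge uQ(u)^2/4\quad(1\le x\le Q(u)).
\end{equation}
For the last bound, treat $x\le Q(u)/2$ and $x>Q(u)/2$ separately.

\subsection{Two events of high probability}

\begin{lemma}\label{cons}
A maximizer in \eqref{mle} exists almost surely. There are weak neighbourhoods $U_n$ shrinking to $(f_0,0)$ such that $\mathcal C_n=\{(\widehat f,\widehat\tau)\in U_n\}$ has probability $1-o(1/n)$, uniformly over $\ell_0[q_n]$.
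\end{lemma}

\begin{proof}
We adapt the argument of \citet{wald}. Put $s_f=1/f(0)$, with $s_f=0$ for the point mass, and put $m_{f,0}=f$ away from the origin. The first absolute moment of $f$ is at most $s_f/2$, because the hazard rate is nondecreasing. Each $m_{f,\tau}$ is even and nonincreasing on $(0,\infty)$. Therefore
\begin{equation}\label{env}
m_{f,\tau}(x)\le\min\Big\{\frac1{s_f},\ \frac1{2|x|},\ \frac{C(1+s_f)}{x^2}\Big\}.
\end{equation}
For the last term, bound $|x|m_{f,\tau}(x)$ by the mass outside $[-|x|/2,|x|/2]$.

The sets $\mathcal K_M=\{s_f\le M\}\times[0,1]$ are weakly compact. By monotonicity, convergence of $(f,\tau)$ implies convergence of $m_{f,\tau}(x)$ at every $x\neq0$ where the limit is continuous, and so at every $x\ne0$ if the limiting $\tau$ is positive. With \eqref{env}, this proves existence.

Fix $\tau_*\in(0,1]$ and let $m_*=m_{f_0,\tau_*}$, so that $m_*(x)\ge c\tau_*/(1+x^2)$. By \eqref{env}, a signal contributes at most
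\[
C(\tau_*)+\log(1+s_f)+\log_+(1/|X_i|)
\]
to $\sum_i\log(m_{f,\tau}/m_*)(X_i)$. The variables $\exp\{\frac12\log_+(1/|X_i|)\}$ have uniformly bounded means. Hence, for each $a>0$, the signals contribute in total at most $q_n\log(1+s_f)+an$, outside an event of exponentially small probability. With probability $1-O(n^{-2})$, the average contribution of the null coordinates is at most $C(\tau_*)-\log s_f$. Taking $\tau_*=1$ shows that $s_{\widehat f}\le M$ for a fixed $M$, with probability $1-O(n^{-2})$.

Let $U$ be an open neighbourhood of $(f_0,0)$. On $\mathcal K_M\setminus U$ we have $m_{f,\tau}\neq f_0$, since $m_{f,\tau}$ has polynomial tails when $\tau>0$. Thus $\EE\log m_{f,\tau}(\epsilon_1)<\EE\log f_0(\epsilon_1)$ there. By \eqref{env}, Fatou's lemma and compactness, there are $a,M'>0$ and finitely many sets $W$ covering $\mathcal K_M\setminus U$ such that
\[
\EE\max\Big\{\sup_W\log m_{f,\tau}(\epsilon_1),\,-M'\Big\}<\EE\log f_0(\epsilon_1)-4a .
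\]
As $\tau_*\to0$ we have $m_*\to f_0$ and $cf_0\le m_*\le f_0(0)$. So we can fix $\tau_*$ with $\EE\log m_*(\epsilon_1)>\EE\log f_0(\epsilon_1)-a$. All these variables have fourth moments. Hence, with probability $1-O(n^{-2})$, the pair $(f_0,\tau_*)$ has larger likelihood than every point of $\mathcal K_M\setminus U$. A diagonal argument gives $U_n$.
\end{proof}

Let $P$ be the empirical law of all the $|X_i|$, and $P_0$ that of the $|X_i|$ with $\theta_i=0$. For $q_n/n\le p\le1$, put $\gamma=\sqrt{p/n}$ and
\[
\mathcal E_n(p)=\big\{|\bP_0(x)-\bF(x)|\le\gamma^{1/4}\bF(x)^{3/4}+\gamma\ \text{ for all }x\ge0\big\}.
\]

\begin{lemma}\label{band}
Uniformly over $\ell_0[q_n]$, $\PP(\mathcal E_n(p)^c)\le Ce^{-c\sqrt{np}}$.
\end{lemma}

\begin{proof}
Let $u_j=j\gamma/2\le1$, $j\ge1$. By Bernstein's inequality, $|\bP_0(Q(u_j))-u_j|$ exceeds $\frac12\gamma^{1/4}u_j^{3/4}$ with probability at most $2e^{-cn\gamma\sqrt j}$. Sum over $j$, and use monotonicity between the grid points.
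\end{proof}

\subsection{Deterministic analysis of the maximizer}\label{det}

In this subsection we consider any sequence of data sets with $n\to\infty$, and any numbers $p\to0$ with $p\ge q_n/n$, such that $\mathcal C_n$ and $\mathcal E_n(p)$ hold. All assertions are for sufficiently large $n$. Note that $\gamma=o(p)$ and $|\bP-\bP_0|\le p$.

Write $f=\widehat f$, $\tau=\widehat\tau$, $m=m_{f,\tau}$ and $\varphi=-\log f$, taking $f$ upper semicontinuous. Then $\tau\to0$ and, by log-concavity, $f\to f_0$ locally uniformly. Let $H$ be the law of $|\epsilon|$ under $f$. Let $G$ be the average over $i$ of the fitted posterior laws of $|X_i-\theta_i|$. Finally, put
\[
\xi_\tau(\theta)=\theta\pi_\tau(\theta),\qquad \dot\pi_\tau=\tau\partial_\tau\pi_\tau=-\xi_\tau',\qquad \dot m=f*\dot\pi_\tau=\tau\partial_\tau m .
\]
Assumption 1 gives $\int\dot\pi_\tau=0$, $\int|\dot\pi_\tau|\le2$ and $\pi_\tau+|\dot\pi_\tau|\le C\tau\theta^{-2}$. Hence
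\begin{equation}\label{mom}
\int_{|\theta|\le1}|\theta|(\pi_\tau+|\dot\pi_\tau|)\,d\theta\le C\tau\log(1/\tau).
\end{equation}

\begin{lemma}\label{ker}
Let $x\ge0$ and $0<d\le1$. Parts (a)--(c) hold also when $\widehat\tau$ is replaced by any $\tau\le1/2$.
\begin{itemize}
\item[(a)] $c\bH(x)\le f(x)\le Ce^{-cx}$, \ $m(x)\ge c\{f((x-\tau)_+)+\tau/(1+x^2)\}$, \ and $|\dot m|\le Cm$.
\item[(b)] $\int_{|\theta|>d}(\pi_\tau+|\dot\pi_\tau|)f(x-\theta)\,d\theta\le C\tau\{(1+x)^{-2}+d^{-1}e^{-cx}\}$.
\item[(c)] If $|\varphi'|\le1/d$ on $[x-d,x+d]$, then
\[
\Big|\int_{|\theta|\le d}\pi_\tau f(x-\theta)\,d\theta-f(x)\Big|+\Big|\int_{|\theta|\le d}\dot\pi_\tau f(x-\theta)\,d\theta\Big|\le Cf(x)\frac{\tau\log(1/\tau)}d .
\]
\item[(d)] $\bG(x)\le Ce^{-cx}/\tau$.
\item[(e)] An observation with $|X_i|=x$ is not rejected if $x\le1$ or if $x^2m(x)\ge C\tau$. It is rejected if $x^2f(x-d)\le c\tau$ and $x$ exceeds a constant depending on $d$.
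\end{itemize}
\end{lemma}

\begin{proof}
(a) The density $f$ is bounded above and below on $[-3,3]$, and $f(x)\le1/(2x)$. Log-concavity gives the exponential bound, and monotonicity of the hazard rate gives $f\ge f(0)\bH$. For the bound on $m$, integrate over $\theta\in[\tau,2\tau]$ and over $\theta\in[x+1,x+2]$. For $\dot m$, use $|\dot\pi_\tau|\le C\pi_\tau$ when $|\theta|\ge\tau$, and $f(x-\theta)\le f((x-\tau)_+)$ otherwise.

(b) The integral is always at most $C\tau/d$, which suffices for $x\le2$. For $x>2$, split it at $|\theta|=x/2$ and use (a).

(c) Use $|f(x-\theta)/f(x)-1|\le C|\theta|/d$, then \eqref{mom} and $\int_{|\theta|>d}(\pi_\tau+|\dot\pi_\tau|)\le C\tau/d$.

(d) We may assume $x\ge1$. Given an observation $y\ge0$, the posterior probability of $\{|\epsilon|>x\}$ is $m(y)^{-1}\int_{|u|>x}f(u)\pi_\tau(y-u)\,du$. If $y\le2x$, bound the integral by $f(x)$. If $y>2x$, bound it by $f(y/2)+C\tau y^{-2}\bH(x)$. Now apply (a).

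(e) We have
\begin{equation}\label{pm}
m(x)\,\EE(\theta\mid x)=(f*\xi_\tau)(x)=\int_0^\infty\xi_\tau(\theta)\{f(\theta-x)-f(\theta+x)\}\,d\theta ,
\end{equation}
and the integrand is nonnegative. Let $x\le1$. The expression in braces is at most $Cx$ for $\theta\le1$, and its integral over $(0,\infty)$ is at most $2xf(0)$. So $\EE(\theta\mid x)/x\le C\tau\log(1/\tau)<1/2$. For $x>1$, splitting at $\theta=x/4$ gives $\EE(\theta\mid x)\le x/4+C\tau/(xm(x))$. This proves the first claim.

For the second claim, split at $\epsilon=x/4$ and at $|\theta|=d$, and use $m(x)\ge c\tau/x^2$. This gives
\[
\EE(\epsilon\mid x)\le\frac x4+\frac{Cx^2}{\tau}\big\{\tau d^{-2}e^{-cx}+(x+d)f(x-d)\big\},
\]
which is below $x/2$ under the stated conditions.
\end{proof}

Let $x_f\le\infty$ be the right end of the support of $f$. On $[0,x_f)$ we can write $\varphi(u)=\varphi(0)+\int(u-v)_+\,\mu(dv)$ for a measure $\mu$. We call the points of $\operatorname{supp}\mu\cup[x_f,\infty)$ \emph{knots}. Between knots, $\varphi$ is affine. The next lemma is the characterization of log-concave maximum likelihood of \citet{dr} and \citet{dss}, with the empirical law replaced by $G$.

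\begin{lemma}\label{kkt}
We have $A_H\le A_G$ on $[0,\infty)$. At every knot, $A_H=A_G$ and $\bH=\bG$.
\end{lemma}

\begin{proof}
Let $g$ be even and Lipschitz, and replace $f$ by $fe^{-ag}/\int fe^{-ag}$. The derivative of $\int\log m\,dP$ at $a=0$ is $\int g\,dH-\int g\,dG$. The choice $g(u)=(|u|-v)_+$ is admissible for $a\ge0$, which gives $A_H(v)\le A_G(v)$.

For compact $I\subset[0,x_f)$, the choice $g(u)=\int_I(|u|-v)_+\,\mu(dv)$ is admissible for small $a$ of either sign. Thus $\int_I(A_G-A_H)\,d\mu=0$, and by continuity $A_H=A_G$ on $\operatorname{supp}\mu$. Both functions vanish on $[x_f,\infty)$. The difference $A_G-A_H$ is continuously differentiable and is minimized at the knots, so $\bH=\bG$ at positive knots. At zero, both equal one.
\end{proof}

The next lemma shows that the fitted density cannot drop abruptly in a region that still contains data.

\begin{lemma}\label{surg}
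Let $B\to0$ and $z=Q(B)$. Suppose that $p\le C_1B$, that $\tau=o(Bz^2)$, and that $m\ge\omega\bF$ on $[0,z]$ for a fixed $\omega>0$. Then the following hold, with constants that do not depend on $\omega$.
\begin{itemize}
\item[(a)] $|\bG-\bF|\le\zeta\bF$ on $[0,z]$, where $\zeta(x)=e^{-\sqrt z/2}+C_2\{B/\bF(x)\}^{1/4}$ and $C_2\ge1$.
\item[(b)] $\displaystyle\int_{(z,\infty)}\log_+\frac{cB\,e^{-2(x-z)/r(z)}}{m(x)}\,dP(x)\le CB$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) On $\mathcal E_n(p)$ we have
\begin{equation}\label{PF}
|\bP-\bF|\le CB^{1/4}\max(\bF,B)^{3/4}.
\end{equation}
In particular $\bP\le C\bF$ on $[0,z]$. Summing over intervals on which $\bF$ halves gives
\begin{equation}\label{dyad}
\int_{(x,z]}\frac{dP}{\bF}\le C\Big(1+\log\frac{\bF(x)}B\Big)\le z^C,\qquad 0\le x\le z.
\end{equation}
Put $d=e^{-\sqrt z}$, and let $w(y)$ be the posterior probability of $\{|\theta|>d\}$ given the observation $y$. For $z/2\le y\le z$, Lemma~\ref{ker}(b) gives $w(y)\le C\tau/(\omega z^2\bF(y))\le B/\bF(y)$. For $y<z/2$ we have $\bF(y)\ge\sqrt B$, so $w(y)\le C\tau/(\omega d\sqrt B)\le d$, because $B\le e^{-cz}$. Thus $w\le d+B/\bF$ everywhere.

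Fix $x\le z$. Splitting the range at the point where $\bF=\sqrt{B\bF(x)}$, we get
\[
\bG(x)\ge\bP(x+d)-\int_{(x,\infty)}w\,dP\ge\bP(x+d)-Cd\bF(x)-C\sqrt{B\bF(x)} .
\]
For $y\le x-d$, the posterior probability of $\{|\epsilon|>x\}$ is at most $C\tau f(x)/(d\,m(y))$. By \eqref{dyad},
\[
\bG(x)\le\bP(x-d)+Bz^Cd^{-1}e^{-cx}\le\bP(x-d)+d\bF(x).
\]
The last step again treats $x\ge z/2$ and $x<z/2$ separately. Since $\bF(x\pm d)=\bF(x)(1+O(dz^K))$, part (a) follows from \eqref{PF}.

(b) Choose $C_3\geq1$ so large that $\zeta\le1/8$ on $[0,x_0]$, where $x_0=Q(C_3B)$, and put $r_0=r(x_0)$. Since $\bG(x_0)>0$, we have $x_0<x_f$. Since $x_0\to\infty$, $f$ is not constant on $[0,x_0]$, so there is a last knot $k\le x_0$. Let $s$ be the right derivative of $\varphi$ at $k$. Then $\bH(k+v)\le\bH(k)e^{-sv}$, and so $s\le\bH(k)/A_H(k)$.

The bound $\bG\ge(1-\zeta)\bF$ holds trivially beyond $z$. Hence \eqref{F2} gives $A_G(k)\ge(1-\frac43\zeta(k))A_F(k)$. By Lemma~\ref{kkt},
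\[
s\le\frac{\bG(k)}{A_G(k)}\le\frac{1+3\zeta(k)}{r(k)}<\frac2{r_0}.
\]
Let $\lambda=\log\{\bF(k)/\bF(x_0)\}\le z^C$. By \eqref{F2}, $(x_0-k)/r(k)\le1+\lambda$. Also $\zeta(k)\le e^{-\sqrt z/2}+C_2e^{-\lambda/4}$, so $\lambda\zeta(k)\le C$. Therefore $s(x_0-k)\le\lambda+C$. Since $f(k)\ge c\bH(k)=c\bG(k)\ge c\bF(k)$, we obtain
\begin{equation}\label{fx0}
f(x_0)=f(k)e^{-s(x_0-k)}\ge cB .
\end{equation}

We now cap the slope of $\varphi$ at $2/r_0$. Let $k'=\sup\{x<x_f:\varphi'(x)\le2/r_0\}\ge x_0$, and define
\[
f^*(x)=f(x)\quad(|x|\le k'),\qquad f^*(x)=f(k')e^{-2(|x|-k')/r_0}\quad(|x|>k').
\]
This function is even and log-concave, and $f^*\ge f$. We claim that $\int f^*\le1+CB$. This is clear if $k'=\infty$. Otherwise $k'$ is a knot, and the added mass is at most $r_0f(k')$. By Lemma~\ref{kkt}, part (a) and $r_0h(x_0)\le1$,
\[
r_0^2f(k')\le\int_{k'-r_0}^{k'}\bH\le\int_{k'-r_0}^{k'}\bG\le r_0\bG(x_0-r_0)\le Cr_0B .
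\]
This proves the claim.

Let $m^*=f^*\!*\pi_\tau\ge m$. Comparing $(f,\tau)$ with $(f^*/\int f^*,\tau)$ in \eqref{mle} gives $\int\log(m^*/m)\,dP\le CB$. For $x>z$, \eqref{fx0} gives $m^*(x)\ge cf^*(x)\ge cBe^{-2(x-x_0)/r_0}$. Finally, $z-x_0\le C_3r_0$ by Markov's inequality, and $r_0\ge r(z)$. Part (b) follows.
\end{proof}

\begin{lemma}\label{low}
Let $\beta\to0$, with $p=O(\beta)$ and $\tau=o(\beta Q(\beta)^2)$. There is $\omega>0$ such that $m\ge\omega\bF$ on $[0,Q(\beta)]$. Moreover, $\varphi'\le Q(\beta)^C$ on $[0,Q(2\beta)]$.
\end{lemma}

\begin{proof}
Fix a small $\omega$. Suppose that, along a subsequence, there is a first point $z\le Q(\beta)$ with $m(z)=\omega\bF(z)$, and put $B=\bF(z)\geq\beta$. We have $m\ge cf$, $f\to f_0$ and $f_0\ge f_0(0)\bF$. So $z\to\infty$ if $\omega$ is small. By \eqref{F3}, $\tau=o(Bz^2)$, and Lemma~\ref{surg} applies.

By Markov's inequality, the interval $(z,z+2r(z)]$ has $F$-mass at least $B/2$. Since $\gamma=o(B)$, its $P$-mass is at least $B/3$. On this interval $m\le\omega B$. Lemma~\ref{surg}(b) gives $\log_+(c/\omega)\le C$, which is false for small $\omega$. This proves the first claim.

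Now put $z=Q(\beta)$ and $d=\min\{1,(z-Q(2\beta))/2\}\ge z^{-C}$. By Lemma~\ref{ker}(b), $\omega\beta\le m(z)\le f(z-d)+C\tau/z^2$. Thus $f(z-d)\ge\omega\beta/2$. By convexity, $\varphi'\le d^{-1}\log\{2f(0)/(\omega\beta)\}\le z^C$ on $[0,Q(2\beta)]$.
\end{proof}

We next show that the prior does not absorb the tail of the noise. The sign-change argument in Step~1 is of the kind used to prove Marshall-type inequalities in shape-constrained estimation \citep{drw,kgs}.

\begin{lemma}\label{tau}
We have $\tau\le p\,Q(p)^{3/2}$.
\end{lemma}

\begin{proof}
Suppose that this fails along a subsequence. By continuity there is $\beta\in(p,\tau)$ such that $\tau=\beta z^{3/2}$, where $z=Q(\beta)$. Lemma~\ref{low} applies, and hence so does Lemma~\ref{surg} with $B=\beta$.

In this proof $\eta$ denotes a positive quantity of order $e^{-c\sqrt z}$ for some $c>0$, which may change from line to line. Thus $z^C\eta$ and $\sqrt\eta$ are again of this form. Put
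\[
x_j=Q\big(\beta e^{(4-j)\sqrt z}\big)\quad(j=1,2,3),\qquad x_4=Q(4\beta).
\]
Then $z/2\le x_1<x_2<x_3<x_4$, with gaps of at least $z^{-C}$.

\medskip\noindent\emph{Step 1: $|\bH-\bF|\le\eta\bF$ on $[0,x_1]$.}
By Lemma~\ref{ker}(a) and (d), there is $x_5\in[z,z^C]$ beyond which $\bF,\bG,\bH,A_F,A_G,A_H$ are all at most $\beta$. Lemma~\ref{surg}(a) gives $\bG\le C\beta$ on $[z,\infty)$, and therefore
\[
|\bG(x)-\bF(x)|+|A_G(x)-A_F(x)|\le\eta\bF(x\wedge x_3),\qquad x\ge0 .
\]
Put $\Delta=A_H-A_F$. Call a point an \emph{anchor} if it is a knot or lies in $[x_5,\infty)$. By Lemma~\ref{kkt},
\begin{equation}\label{anch}
\begin{aligned}
\Delta(x)&\le\eta\bF(x\wedge x_3)&&\text{for all }x,\\
|\Delta(x)|+|\Delta'(x)|&\le\eta\bF(x\wedge x_3)&&\text{at anchors.}
\end{aligned}
\end{equation}

Let $(k,k')\subset(0,\infty)$ be a maximal interval without anchors. On it, $\log(f_0/f)$ is concave and $\Delta''=2(f-f_0)$. So $\Delta$ is first convex, then concave, then convex, and some of these pieces may be empty. Suppose that $k$ is an anchor. On the convex pieces, $\Delta$ lies above its tangents at $k$ and $k'$. On the concave piece, it is at least the smaller of its end values. Suppose instead that $k=0$ is not an anchor. Then $f$ is constant on the interval, the first piece is empty, and $\Delta$ decreases on the concave piece because $\Delta'(0)=0$. In both cases, $k'-k\le z^C$ and \eqref{anch} give $\Delta\ge-\eta\bF(k\wedge x_3)$ on $(k,k')$.

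Now fix $x\le x_2$. Let $k$ be the last anchor in $[0,x]$, with $k=0$ if there is none. Let $k'$ be the first anchor in $[x,\infty)$. We have shown that $|\Delta|\le\eta\bF(k)$ on $[k,\infty)$ and that $|\Delta'(k)|\le\eta\bF(k)$. The monotone function $\bH$ lies between the forward and backward difference quotients of $-A_H$, and it is at most $\bH(k)$ on $[k,\infty)$. Also $2f_0\le z^C\bF(k)$ there. Taking difference quotients with step $\sqrt\eta$, we obtain
\begin{equation}\label{short}
|\bH-\bF|\le\eta\bF(k)\quad\text{on }[k,\infty).
\end{equation}

If $\bF(x)\ge\bF(k)/8$, this gives $\bH(x)\ge(1-\eta)\bF(x)$. Otherwise $[k,x]$ begins with three consecutive intervals $I_1,I_2,I_3$, on each of which $\bF$ halves. By \eqref{short}, $|H(I_j)/F(I_j)-1|\le\eta$. Hence $|\log(f_0/f)|\le\eta$ at some point of $I_1$ and at some point of $I_3$. These two points are at least $z^{-C}$ apart. By concavity, $\log(f_0/f)\le\eta$ on $[x,k'\wedge x_3]$. Therefore
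\[
\bH(x)\ge(1-\eta)\{\bF(x)-\bF(k'\wedge x_3)\}+\bH(k'\wedge x_3)\ge(1-\eta)\bF(x).
\]
The last step uses \eqref{anch} if $k'\le x_3$, and $\bF(x_3)\le\eta\bF(x)$ otherwise.

Thus $\bH\ge(1-\eta)\bF$ on $[0,x_2]$. Integrating, and using $\bF(x_2)\le\eta\bF(x_1)$ and \eqref{anch}, we get $|\Delta|\le\eta\bF$ on $[0,x_1]$. A backward difference quotient with step $\sqrt\eta$ then gives $\bH\le(1+\eta)\bF$ there; near zero we use $\bH\le1$ instead. This completes Step~1.

\medskip\noindent\emph{Step 2: the score in $\tau$ is negative.}
Since $1/n<\tau<1$, we must have $\int(\dot m/m)\,dP=0$. By Lemma~\ref{low}, and Lemma~\ref{ker}(b) and (c) with $d=z^{-C}$,
\begin{equation}\label{mdot}
|m(x)-f(x)|+|\dot m(x)|\le C\tau\{(1+x)^{-2}+z^Ce^{-cx}\},\qquad 0\le x\le x_4 .
\end{equation}
On $(x_1,x_4]$ we use \eqref{mdot}, $m\ge\omega\bF$ and \eqref{dyad}. Beyond $x_4$ we use $|\dot m|\le Cm$. This gives
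\begin{equation}\label{outer}
\int_{(x_1,\infty)}\frac{\dot m}m\,dP\le\frac{C\tau\sqrt z}{z^2}+C\beta\le C\tau z^{-3/2}.
\end{equation}

For the range $[0,x_1]$ we first show that $\int_0^{x_1}|\dot m'|\le\tau z^C$. Write $f=g_1+g_2$ with $g_2=\min(f,f(x_2))$. The derivative $g_1'$ equals $-\varphi'f$ on $(-x_2,x_2)$ and vanishes elsewhere, so its total variation is at most $z^C$. Since $(g_1*\dot\pi_\tau)'=-g_1''*\xi_\tau$ and $\int_{|\theta|\le2z}|\xi_\tau|\le\tau z^C$, this part obeys the bound. The measure $g_2'$ has bounded mass and is supported outside $(-x_2,x_2)$. Hence $|(g_2*\dot\pi_\tau)'|\le C\tau/(x_2-x_1)^2$ on $[0,x_1]$, and the bound follows.

On $[0,x_1]$, Step~1 and \eqref{PF} give $f\ge c\bF$ and $|\bP-\bH|\le\eta f$. By \eqref{mdot}, $|m/f-1|\le\eta$ there. By \eqref{mdot} and \eqref{dyad}, $\int_{[0,x_1]}|\dot m|f^{-1}dP\le\tau z^C$. Replacing $m$ by $f$ and integrating by parts,
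\[
\Big|\int_{[0,x_1]}\frac{\dot m}m\,dP-\int_{[0,x_1]}\frac{\dot m}f\,dH\Big|
\le\eta\tau+\eta\Big\{|\dot m(x_1)|+\int_0^{x_1}\big(|\dot m'|+\varphi'|\dot m|\big)\Big\}\le\eta\tau .
\]
Finally, restricting the integral in \eqref{pm} to $\theta\in[x_1-1,x_1]$ shows that
\[
\int_{[0,x_1]}\frac{\dot m}f\,dH=\int_{-x_1}^{x_1}\dot m=-2(f*\xi_\tau)(x_1)\le-\frac{c\tau}z .
\]
Together with \eqref{outer}, this makes the score negative, a contradiction.
\end{proof}

The last lemma shows that the fitted noise does not absorb the signals. It is the only step of the analysis that uses \eqref{P}.

\begin{lemma}\label{pow}
Assume \eqref{P}, and let $t=Q(p)$. Fix $\delta\in(0,1]$ and $c_1>0$, and suppose that $\bP(t+4\delta)\ge c_1p$. Then every observation with $|X_i|\ge t+4\delta$ is rejected.
\end{lemma}

\begin{proof}
By Lemma~\ref{tau}, Lemma~\ref{low} applies with $\beta=p$. So there is $d=t^{-C}$ for which Lemma~\ref{ker}(c) applies at every $x\le Q(4p)$. Let $\tau_1=pt^{-C_4}$, with $C_4$ so large that $\tau_1\log(1/\tau_1)/d\le p$. Put
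\[
\tilde\tau=\tau_1\ \text{ if }\tau\le\tau_1/t,\qquad\tilde\tau=\tau\ \text{ otherwise},\qquad \tilde m=f*\pi_{\tilde\tau}.
\]
Then $\tilde\tau\in[1/n,1]$ and $\tau_1/t\le\tilde\tau\le pt^{3/2}$.

We claim that $m\le(1+Cp)\tilde m$ on $[0,Q(4p)]$ and $m\le C\tilde m$ everywhere. This is trivial if $\tilde\tau=\tau$. Otherwise Assumption~1 gives $\pi_\tau\le\pi_{\tilde\tau}$ on $\{|\theta|\ge\tilde\tau\}$. For $x\le Q(4p)$, the range $|\theta|\le d$ contributes $f(x)(1+O(p))$ to both $m(x)$ and $\tilde m(x)$, which gives the first bound. The second follows from $m(x)\le f((x-\tilde\tau)_+)+\tilde m(x)$ and Lemma~\ref{ker}(a). Since $\bP(Q(4p))\le Cp$, the claim and the optimality of $(f,\tau)$ give
\begin{equation}\label{both}
\int|\log(\tilde m/m)|\,dP\le Cp .
\end{equation}

Next we truncate the noise. Let $f^\circ(x)=f(x)\mathbf 1\{|x|\le t+\delta\}$ and $m^\circ=f^\circ*\pi_{\tilde\tau}$. For $x\le t$,
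\[
\tilde m(x)-m^\circ(x)\le C\tilde\tau f(t+\delta)\le C\tilde\tau\,\tilde m(x).
\]
For $x>t$ we have $m^\circ(x)\ge c\tilde\tau/x^2$ and, by \eqref{env}, $\tilde m(x)\le C/x^2$. So $\log(\tilde m/m^\circ)\le t^C$ there. Comparing $(f,\tau)$ with $(f^\circ/\int f^\circ,\tilde\tau)$ in \eqref{mle}, and using \eqref{both},
\begin{equation}\label{Hup}
\bH(t+\delta)\le-\log\int f^\circ\le\int\log(m/m^\circ)\,dP\le pt^C .
\end{equation}
Hence $f(t+2\delta)\le pt^C$. By convexity, $\varphi'\ge\rho:=\log(1/p)/(2t)$ beyond $t+2\delta$. Since $p=\bF(t)\le Cf_0(t)$, condition \eqref{P} gives $\rho/\log t\to\infty$. Therefore
\begin{equation}\label{tiny}
\sup_{x\ge t+4\delta}x^2f(x-\delta)\le pt^Ce^{-\rho\delta}=o(\tau_1/t).
\end{equation}

Suppose that $\tau\le\tau_1/t$. For $x\ge t+4\delta$, \eqref{tiny} and Lemma~\ref{ker}(b) give $m(x)\le C\tau_1/(tx^2)$, whereas $\tilde m(x)\ge c\tau_1/x^2$. The integral in \eqref{both} is then at least $c_1p\log(ct)$, which is impossible. So $\tau>\tau_1/t$, and the lemma follows from \eqref{tiny} and Lemma~\ref{ker}(e).
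\end{proof}

\subsection{Proofs of the main results}

The sequences of data sets in Section~\ref{det} were arbitrary. The conclusions obtained there therefore hold uniformly on $\mathcal C_n\cap\mathcal E_n(p)$, once $n$ is large and $p$ is small.

\begin{proof}[Proof of Proposition~\ref{bench}]
Here $h(x)\to\infty$. So for each $\delta>0$ we have $n\bF(t_n+\delta)=o(q_n)$ and $n\bF(t_n-\delta)/q_n\to\infty$. The rule $\mathbf 1\{|X_i|>t_n+\delta\}$ then has both normalized risks at most $\PP(\epsilon_1>b-\delta)+o(1)$.

For the lower bound, place the value $t_n+b$ on a uniformly random set of $q_n$ coordinates. Given the number of rejections, both losses are nonincreasing affine functions of the number of true discoveries. By log-concavity the likelihood ratio is monotone, so the posterior inclusion probabilities are ordered as the $X_i$ are. Hence there is a Bayes rule that rejects the $N$ largest observations, for some data-dependent $N$. If it rejects an observation below $t_n-\delta$, it rejects all null observations above $t_n-\delta$. Their number divided by $q_n$ tends to infinity in probability, so both normalized losses are then at least $1-o_P(1)$. Otherwise it misses every signal with $\epsilon_i<-b-\delta$. Let $\delta\to0$.
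\end{proof}

\begin{proof}[Proof of Proposition~\ref{fd}]
Fix $a\in(0,1]$. In the setting of Section~\ref{det}, Lemma~\ref{tau} allows us to apply Lemma~\ref{low} with $\beta=ap$. By \eqref{F3}, $x^2m(x)/\tau\to\infty$ uniformly on $[1,Q(ap)]$. By Lemma~\ref{ker}(e), there is thus $p_*>0$ such that, for large $n$ and $q_n/n\le p\le p_*$,
\begin{equation}\label{norej}
\text{on }\mathcal C_n\cap\mathcal E_n(p),\text{ no observation with }|X_i|\le Q(ap)\text{ is rejected.}
\end{equation}
On that event, $V\le n\bP_0(Q(ap))\le2anp$. Let $p_j=2^jq_n/n$, and let $J$ be the largest index with $p_J\le p_*$. Considering the first $j$ for which $\mathcal E_n(p_j)$ holds, we get
\[
\EE V\le2aq_n+\sum_{j=1}^J2np_j\,\PP(\mathcal E_n(p_{j-1})^c)+n\,\PP(\mathcal E_n(p_J)^c)+n\,\PP(\mathcal C_n^c).
\]
By Lemmas~\ref{cons} and~\ref{band}, the right side is $2aq_n+o(1)$. Since $a$ is arbitrary, the proof is complete.
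\end{proof}

\begin{proof}[Proof of Theorems~\ref{t1} and~\ref{t2}]
Take $p=q_n/n$ and $\|\bth\|_0=q_n$. All error terms below are uniform in $\bth$. By Chebyshev's inequality, the fraction of signals with $|X_i|\le t_n$ is $\Lambda_n(\bth)+o_P(1)$. By \eqref{norej} with $a=1$, it follows that $\mathrm{FNP}\ge\Lambda_n(\bth)-o_P(1)$.

The fraction of signals with $|X_i|\le t_n+4\delta$ is at most $\Lambda_n(\bth)+8\delta f_0(0)+o_P(1)$. If $\Lambda_n(\bth)\le1-c_0$ and $\delta$ is small, the hypothesis of Lemma~\ref{pow} holds with $c_1=c_0/2$, with probability tending to one. Letting $\delta\to0$, we get $\mathrm{FNP}=\Lambda_n(\bth)+o_P(1)$. There are then at least $c_0q_n/2$ rejections with probability tending to one, so Proposition~\ref{fd} gives $\mathrm{FDR}\to0$. This is the first claim of Theorem~\ref{t2}.

If $\Lambda_n(\bth)>1-c_0$, then trivially $\mathrm{FNP}\le\Lambda_n(\bth)+c_0$. Since $c_0$ is arbitrary, $\mathrm{FNR}=\Lambda_n(\bth)+o(1)$ uniformly over all $\bth$ with $\|\bth\|_0=q_n$. With Proposition~\ref{fd}, this is the first claim of Theorem~\ref{t1}. The remaining claims follow from $\sup_{\Theta_b}\Lambda_n=\PP(\epsilon_1>b)+o(1)$.
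\end{proof}

\begin{proof}[Proof of Theorem~\ref{t3}]
Put $p=q_n/n$ and $t=t_n$, let all signals equal $t+b$, and fix $\delta>0$. With probability tending to one, $\mathcal C_n\cap\mathcal E_n(p)$ holds and the interval $(t+\delta,t+2\delta]$ has $P$-mass at least $cp$. By Lemmas~\ref{tau} and~\ref{low}, Lemma~\ref{surg}(b) applies with $B=p$. Moreover, $r(t)\ge\int_0^te^{-vh(2t)}dv\ge1/(2h(2t))$ for large $t$. Since $m$ is nonincreasing, we obtain
\begin{equation}\label{conv}
m(t+\delta)\ge cp\,e^{-8\delta h(2t)} .
\end{equation}
Suppose that
\begin{equation}\label{hsmall}
32\,\delta\,h(2t_n)\le\log t_n .
\end{equation}
Then $x^2m(x)\ge cpt^{7/4}$ on $[t,t+\delta]$, while $\tau\le pt^{3/2}$. By Lemma~\ref{ker}(e) and \eqref{norej}, no observation with $|X_i|\le t+\delta$ is rejected. So $\mathrm{FNR}\ge\PP(\epsilon_1>b-\delta)-o(1)$ along any subsequence on which \eqref{hsmall} holds.

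For large $y$, convexity of $-\log\bF$ and the bound $\bF(y-1)\ge2f_0(y)$ give
\[
h(y/2)\le-3\,y^{-1}\log f_0(y).
\]
In case (ii), it follows that \eqref{hsmall} holds eventually for every $\delta$, and we let $\delta\to\infty$.

In case (i), there are $y_j\to\infty$ with $h(y_j/2)\le C\log y_j$. Since $h\ge h(0)>0$ and $q_{n+1}\asymp q_n$, the increments of $t_n$ are bounded. As $t_n\to\infty$, the sequence visits $[y_j/8,y_j/4]$ for all large $j$. Along these visits, \eqref{hsmall} holds for some $\delta>0$ that does not depend on $b$.

It remains to deduce that the rule is not sharply minimax when \eqref{P} fails. Both normalized risks are at least the FNR. If $h$ is unbounded, then $-\log f_0(x)/x\to\infty$, and we compare (i) with Proposition~\ref{bench}. If $h$ is bounded, then (ii) applies. For $b>0$, however, the rule $\mathbf 1\{|X_i|>t_n+b/2\}$ has both normalized risks at most $2e^{-h(0)b/2}+\PP(\epsilon_1>b/2)+o(1)$, which is below one for large $b$. Sufficiency of \eqref{P} follows from Theorems~\ref{t1} and~\ref{t2} and Proposition~\ref{bench}.
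\end{proof}

\begin{proof}[Proof of Remark~\ref{known}]
Lemma~\ref{cons} holds with $\mathcal F$ replaced by $\{f_0\}$, by the same proof. Optimality in $f$ was otherwise used only to reach four conclusions, each of which is immediate when $f=f_0$. Lemma~\ref{low} follows from $m\ge cf_0\ge c\bF$ and $\varphi'\le h$. Step~1 of Lemma~\ref{tau} and the bound $\bH(t+\delta)\le pt^C$ in \eqref{Hup} hold because $H=F$. Finally, \eqref{conv} follows from $m(t+\delta)\ge c\bF(t+\delta)\ge cp\,e^{-\delta h(2t)}$.
\end{proof}

\end{document}
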